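# On-line learning of nested differences and halfspaces with malicious noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many mistakes a single adversarial label costs a polynomial-time on-line learner. For nested differences of $r$ monomials over $n$ variables, that is, decision lists with $r$ alternations, we give a deterministic algorithm that makes at most $\mathrm{poly}(n)+\tilde O(n^{1-(2/3)^r})K$ mistakes on any sequence with $K$ noisy labels. At every fixed depth, a noisy label therefore costs polynomially less than the VC dimension. The same classes are then efficiently PAC learnable to accuracy $\varepsilon$ at malicious noise rate $\tilde\Omega(\varepsilon/n^{1-(2/3)^r})$. For arbitrary halfspaces over $\{0,1\}^n$, with no restriction on the weights, we show that the cost can be brought below $cn$ in polynomial time for every constant $c>0$. Both algorithms tolerate noise rates at which no deterministic learner with halfspace hypotheses can succeed, whatever its running time.

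## 1. Introduction

An on-line learner predicts the labels of a sequence of instances and is told each label after its prediction. If an adversary may falsify $K$ labels, mistake bounds typically take the form $m_0+RK$. We call $R$ the *cost* of a noisy label. Its reciprocal is the fraction of false counterexamples that the learner can withstand.

Without limits on computation the cost is a constant [13]. For efficient learners, Auer and Cesa-Bianchi [2] extended the Closure Algorithm to obtain cost $d+1$ on intersection-closed classes of VC dimension $d$. They also showed that the cost for halfspaces over $\{0,1\}^n$ is at least $n+2$ when the hypotheses are halfspaces. In this paper we ask whether efficient learners can get below the dimension on classes that are not intersection-closed.

We first consider nested differences $C_1\setminus(C_2\setminus(\cdots\setminus C_r))$ of monomials. Helmbold, Sloan and Warmuth [10] learned these in the noise-free model by stacking copies of the Closure Algorithm. They are the decision lists [18] with $r$ alternations. Restarting a noise-free learner gives cost linear in $n$, and the general method of Kearns and Li [11] for the PAC model saves only a logarithmic factor. The bounds for Winnow [12] grow with the weights of the target, which here can be of order $n^r$.

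Polynomial savings have been published for a single monomial or disjunction in the off-line setting. Peleg [17] obtained the ratio $\tilde O(\sqrt n)$, Awasthi, Blum and Sheffet [3] obtained $O(n^{1/3+\alpha})$, and Chlamtáč, Makarychev and Vakilian [7] obtained $\tilde O(n^{1/3})$. Trade-offs with running time appear in [8], and Blum [5] asked for such savings on-line. We know of no polynomial saving, on-line or off-line, for any $r\ge2$.

Our main result is the cost
$$\tilde O\big(n^{1-(2/3)^r}\big)$$
for every fixed $r$. The exponents are $1/3,\ 5/9,\ 19/27,\dots$ One cannot simply learn the layers one after another, because the first layers may govern fewer trials than the noise does. Our algorithm does not try to identify them. We show instead that if it keeps making mistakes, then the number of trials governed by the first $j$ layers can grow only at a limited rate with $j$.

We then consider arbitrary halfspaces, which include all decision lists. Restarting the algorithm of Maass and Turán [14] gives cost $O(n^2\log n)$. For the related problem of learning geometric classes of rankings, Alon, Moran and Moran [1] obtain cost linear in the dimension. The efficient corruption-robust methods of [6,16] concern losses that shrink with the distance from the target, which do not control the number of mistakes. We obtain cost $O(n/k)$ in time $n^{O(k^4)}$ per trial, for any $k$.

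## 2. Notation and basic facts

Labels are $\pm1$, and $\mathrm{sign}(0)=+1$. We write $[N]=\{1,\dots,N\}$ and $z^-=\max(-z,0)$, and $\log$ has base 2. The symbols $\tilde O$ and $\tilde\Omega$ hide polylogarithmic factors.

Let $\mathrm{MB}(A,\mathcal C,K)$ be the largest number of mistakes made by a learner $A$ on a sequence whose labels differ from those of some target in $\mathcal C$ in at most $K$ trials. Those trials are called *noisy*. Hypotheses need not belong to $\mathcal C$.

Our learners are deterministic and *conservative*: they ignore the trials on which they predict correctly. It is therefore enough to analyze sequences in which every trial is a mistake.

**Fact 2.1.** Let $A$ be conservative. Suppose that its first $T$ mistakes always include at least $q>0$ noisy trials, with respect to every target in $\mathcal C$. Let $A'$ restart $A$ after every $T$ mistakes. Then $\mathrm{MB}(A',\mathcal C,K)\le T+(T/q)K$.

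*Proof.* At most $K/q$ runs are completed. □

A *forecaster* outputs a probability for the label $+1$. Its loss is the probability it gave to the label that did not occur. We use the following standard form of the Weighted Majority bound [13].

**Fact 2.2.** Let $0<\alpha\le1/2$. Give each of $E$ forecasters initial weight 1, and multiply its weight by $1-\alpha\lambda$ whenever it suffers loss $\lambda$. Over $m$ trials, the loss of the weighted average exceeds that of any one forecaster by at most $\alpha m+(\ln E)/\alpha$.

*Proof.* If the average has total loss $U$, the final total weight is at most $Ee^{-\alpha U}$. A forecaster with total loss $U'$ has final weight at least $e^{-\alpha U'-\alpha^2m}$, since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$. Compare the two quantities. □

Suppose instances are subsets $x$ of a set $[N]$ of *features*. A *list with $r$ blocks* consists of sets $S_1,\dots,S_r\subseteq[N]$ and labels $\sigma_1,\dots,\sigma_{r+1}$. Its value on $x$ is $\sigma_j$ for the least $j$ with $x\cap S_j\neq\emptyset$, and $\sigma_{r+1}$ if there is no such $j$. Let $\mathrm{LIST}_{N,r}$ be the class of these functions.

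Let $\mathrm{DL}_{n,r}$ be the class over $\{0,1\}^n$ obtained by identifying an instance with the set of literals it satisfies, so that $N=2n$. It contains every nested difference of $r$ monomials: take $S_j$ to be the negations of the literals of $C_j$, and let the labels alternate.

Finally, $\mathrm{HALFSPACES}_n$ is the class of linearly separable functions on $\{0,1\}^n$. Each of them can be written as $\mathrm{sign}\langle w,(x,1)\rangle$ with $w\in\mathbf Z^{n+1}$, where the inner product is never zero and $\|w\|\le W$ for a bound $W=2^{O(n\log n)}$ [15].

## 3. A counting version of the Closure Algorithm

When it learns a disjunction, the Closure Algorithm discards a feature after a single appearance in a counterexample. Our algorithm CCA discards a feature after $c$ appearances, and does so for all powers of two $c$ in parallel. It sets aside the instances that retain unusually many features, and repeats this filtering on the instances that remain. It then votes over a family of simple tests on the filtered instances.

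The parameters are a horizon $T$, which is a power of 4, and
$$h=1+\log T,\qquad \Lambda=rh,\qquad \kappa=2\Lambda h .$$
A *scale* is one of the $h$ numbers $1,2,4,\dots,T$.

Given instances $x_1,\dots,x_T$, we define sets of trials $[T]=P_0\supseteq P_1\supseteq\dots\supseteq P_\Lambda$. For $t\in P_\ell$, a feature $i$ and a scale $c$, let
$$c_i^\ell(t)=\big|\{\tau\in P_\ell:\ \tau\le t,\ i\in x_\tau\}\big|,\qquad x_t^{\ell,c}=\{i\in x_t:\ c_i^\ell(t)\le c\},$$
and let
$$P_{\ell+1}=\big\{t\in P_\ell:\ |x_t^{\ell,c}|\le \kappa Nc/T\ \text{ for every scale } c\big\}.$$
Membership of $t$ in these sets depends only on $x_1,\dots,x_t$.

A *test* $\varphi$ assigns to trial $t$ the indicator $\varphi(t)$ of one of the following conditions.

- **(a)** $t\in P_\Lambda$.
- **(b)** $t\in P_\ell$ and $i\in x_t$. There is one such test for each $0\le\ell\le\Lambda$ and $i\in[N]$.
- **(c)** $s<t$, both $s$ and $t$ lie in $P_{\ell+1}$, and the set $x_s^{\ell,c}\cap x_t^{\ell,c}$ contains $i$ and has at most $\theta$ elements. There is one such test for each $0\le\ell<\Lambda$, scale $c$, $s\in[T]$ and $i,\theta\in[N]$.

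Let $\Phi=O(\Lambda hTN^2)$ be the number of tests, and put
$$\Delta=\sqrt T\,(1+\ln 2\Phi),\qquad \Gamma=2^{12}h^4\kappa N .$$
We take $T$ to be the least power of 4 such that
$$T\ge 32\,h^4N^2\,\Gamma\Delta. \tag{1}$$
For fixed $r$ this gives $T=\tilde O(N^6)$ and $\Gamma=O(N\log^6N)$.

> **Algorithm CCA.**
>
> - Set $\eta:=T^{-1/2}$, and $w_\varphi^+:=w_\varphi^-:=1$ for every test $\varphi$.
> - **For** $t=1,\dots,T$:
>   1. On an instance $x$, evaluate the tests with $x_t=x$ and predict $\mathrm{sign}\sum_\varphi(w_\varphi^+-w_\varphi^-)\varphi(t)$.
>   2. Repeat step 1 until a mistake occurs. Store that example as $(x_t,y_t)$.
>   3. Set $w_\varphi^\pm:=w_\varphi^\pm\,(1\pm\eta\, y_t\varphi(t))$ for every $\varphi$.
> - Restart.

*Figure 1. The Counting Closure Algorithm.*

**Theorem 3.1.** For every fixed $r\ge1$, algorithm CCA runs in time polynomial in $N$ per trial, and for all $K\ge0$
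$$\mathrm{MB}(\mathrm{CCA},\mathrm{LIST}_{N,r},K)\le \tilde O(N^6)+O\Big((N\log^6N)^{1-(2/3)^r}\Big)K .$$

For the proof, fix a completed run $(x_1,y_1),\dots,(x_T,y_T)$. We need three lemmas. The first says that no test is correlated with the labels.

**Lemma 3.2.** For every test $\varphi$ and every $t\le T$, we have $\big|\sum_{\tau\le t}y_\tau\varphi(\tau)\big|\le\Delta$.

*Proof.* Trial $\tau$ changes the total weight by $\eta y_\tau\sum_\varphi(w_\varphi^+-w_\varphi^-)\varphi(\tau)$. This is not positive, because the trial is a mistake. Hence every weight stays at most $2\Phi$. Taking logarithms and using $\ln(1+z)\ge z-z^2$ gives
$$\pm\eta\sum_{\tau\le t}y_\tau\varphi(\tau)-\eta^2T\le\ln2\Phi .\qquad\square$$

**Lemma 3.3.** For each $\ell$ and each scale $c$, every feature belongs to $x_t^{\ell,c}$ for at most $c$ trials $t\in P_\ell$. Moreover, $|P_\Lambda|\ge T/2$.

*Proof.* A feature belongs to $x_t^{\ell,c}$ only at its first $c$ appearances in $P_\ell$. Hence $\sum_{t\in P_\ell}|x_t^{\ell,c}|\le Nc$, and at most $T/\kappa$ trials have $|x_t^{\ell,c}|>\kappa Nc/T$. Summing over $h$ scales and $\Lambda$ levels, at most $T/2$ trials are removed. □

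Now fix a target with blocks $S_1,\dots,S_r$. For $0\le j\le r$ let
$$B_j=\{t\in P_{jh}:\ t\text{ is noisy, or } x_t\text{ meets }S_1\cup\dots\cup S_j\}.$$
From the point of view of block $j+1$, all of $B_j$ acts as noise. The next lemma limits the growth of these sets. Its proof concentrates on the features of one well-chosen bad example, an idea used off-line for a single disjunction in [3,7].

**Lemma 3.4.** Let $j<r$ and $q\ge T/\Gamma$. If $|B_j|\le q$, then $|B_{j+1}|\le 2q\sqrt{\Gamma q/T}$.

*Proof.* Write $S=S_{j+1}$ and $\sigma=\sigma_{j+1}$. By the definition of $B_j$,
$$t\in P_{jh}\setminus B_j\ \text{ and }\ x_t\cap S\ne\emptyset\quad\Longrightarrow\quad y_t=\sigma. \tag{2}$$
Let $G$ be the set of trials $t\in P_{(j+1)h}\setminus B_j$ such that $x_t$ meets $S$. Then $B_{j+1}\subseteq B_j\cup G$. Since $\Gamma q/T\ge1$, it suffices to prove $|G|\le q\sqrt{\Gamma q/T}$, and we may assume $|G|>q$.

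*Choice of a level and a scale.* For each $t\in G$ pick a feature $i(t)\in x_t\cap S$. As $\ell$ runs from $jh$ to $(j+1)h$, the counts $c_{i(t)}^\ell(t)$ stay between 1 and $T<2^h$. So there is an $\ell$ with $jh\le\ell<(j+1)h$ and $c^{\ell+1}_{i(t)}(t)\ge c^\ell_{i(t)}(t)/2$. Let $c$ be the scale with $c/2<c^\ell_{i(t)}(t)\le c$.

There are $h^2$ possible pairs $(\ell,c)$, so one pair is shared by a set $G'\subseteq G$ with $|G'|\ge|G|/h^2>q/h^2$. Fix this pair and write $X_t=x_t^{\ell,c}$ and $P=P_{\ell+1}$. Then $G'\subseteq P\subseteq P_{jh}$, and for every $t\in G'$
$$i(t)\in X_t,\qquad c_{i(t)}^{\ell+1}(t)>c/4 .$$
Lemma 3.3 gives $|G'|\le Nc$. Together with (1) and $q\ge T/\Gamma$, this yields
$$c\ \ge\ \frac{q}{h^2N}\ \ge\ 32h^2N\Delta. \tag{3}$$

*Choice of a bad example.* Let $t\in G'$. More than $c/4$ trials $s\le t$ of $P$ contain $i(t)$. By Lemma 3.2 for a test of type (b), at least $(c/4-\Delta)/2\ge c/16$ of them have label $-\sigma$.

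By (2), each such $s$ lies in $B_j$, and so $s<t$. It also satisfies $i(t)\in X_s$, because counts do not decrease with time. Averaging over $B_j$, we find an $s\in B_j\cap P$ for which the set
$$G_s=\{t\in G':\ t>s,\ i(t)\in X_s\}$$
satisfies
$$|G_s|\ge\frac{c\,|G'|}{16q}. \tag{4}$$

*An upper bound on $|G_s|$.* Since $s\in P$, we have $|X_s|\le\kappa Nc/T$. Lemma 3.3 then gives
$$\sum_{t\in P}|X_s\cap X_t|\le c\,|X_s|\le Q,\qquad\text{where } Q=\kappa Nc^2/T .$$
Thus, for any real $\theta>0$, at most $Q/\theta$ trials $t\in P$ have $|X_s\cap X_t|>\theta$. We claim that
$$|G_s|\le Q/\theta+q\theta+N\Delta. \tag{5}$$
If $\theta<1$, every $t\in G_s$ has $|X_s\cap X_t|>\theta$, and the claim follows.

If $\theta\ge1$, let $\varphi_i$ be the test of type (c) with parameters $\ell,c,s,i$ and threshold $\min(\lfloor\theta\rfloor,N)$. Lemma 3.2 gives
$$N\Delta\ \ge\ \sigma\sum_{i\in S}\sum_{t}y_t\varphi_i(t)\ =\sum_{\substack{t\in P,\ t>s\\ |X_s\cap X_t|\le\theta}}\sigma y_t\,|S\cap X_s\cap X_t| .$$
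Each trial of $B_j$ contributes at least $-\theta$ to the last sum. All other contributions are nonnegative by (2). At least $|G_s|-Q/\theta$ trials of $G_s$ occur in the sum, and each contributes at least 1. This proves (5).

*Conclusion.* Take $\theta=\sqrt{Q/q}$ in (5) and use (4):
$$|G'|\le 32q\sqrt{\kappa Nq/T}+\frac{16qN\Delta}{c}.$$
By (3), the last term is at most $q/(2h^2)\le|G'|/2$. Therefore
$$|G|\le h^2|G'|\le64h^2q\sqrt{\kappa Nq/T}=q\sqrt{\Gamma q/T}.\qquad\square$$

*Proof of Theorem 3.1.* Let $\rho=(2/3)^r$. By adding dummy features, whose number is bounded in terms of $r$, we may assume $(\Gamma/2)^\rho\ge4$. Define
$$q_j=\frac{T}{4\Gamma}\Big(\frac\Gamma2\Big)^{(2/3)^{r-j}}\qquad(0\le j\le r).$$
Then $q_j\ge T/\Gamma$, $\ q_{j+1}=2q_j\sqrt{\Gamma q_j/T}$, and $q_r=T/8$.

Suppose the run has at most $q_0$ noisy trials, so that $|B_0|\le q_0$. Applying Lemma 3.4 $r$ times gives $|B_r|\le T/8$. Every trial of $P_\Lambda\setminus B_r$ has label $\sigma_{r+1}$. By Lemma 3.3 and (1),
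$$\sigma_{r+1}\sum_{t\in P_\Lambda}y_t\ \ge\ \frac T2-\frac T4\ >\ \Delta .$$
This contradicts Lemma 3.2 for the test of type (a).

Hence every completed run has more than $q_0$ noisy trials. Fact 2.1 gives the additive term $T$ and the cost $T/q_0\le8\Gamma^{1-\rho}$.

There are polynomially many tests, and each is computed from the stored examples. Each weight is a product of at most $T$ factors $1\pm\eta$, where $\eta$ is a power of $1/2$. So the algorithm runs in polynomial time with exact arithmetic. □

## 4. Arbitrary halfspaces

In this section $d=n+1$. To a labeled example $(x_t,y_t)$ we associate the vector $a_t=y_t\,(x_t,1)$. If $w$ represents the target as in Section 2, then $|\langle w,a_t\rangle|\ge1$, and trial $t$ is noisy exactly when $\langle w,a_t\rangle<0$.

**Theorem 4.1.** For every integer $1\le k\le n+1$ there is a deterministic algorithm $A_k$, running in time $n^{O(k^4)}$ per trial, such that for all $K\ge0$
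$$\mathrm{MB}(A_k,\mathrm{HALFSPACES}_n,K)\le n^{O(k)}+\frac{260(n+1)}{k}\,K .$$

The algorithm runs a Perceptron in a slowly changing metric. A noisy label can harm this learner substantially only if the example has a large margin in the current metric. Labels with that property can be identified by one of polynomially many correction rules. We try all the rules and pass each corrected sequence to a learner of the same kind that works on a shorter time scale.

Dilating space along counterexamples goes back to Shor [19] and is used in the rescaled Perceptron [9]. Building experts by guessing where a mistake-bounded learner errs is due to Ben-David, Pál and Shalev-Shwartz [4].

Put $\alpha=1/(12k)$ and $\gamma=\alpha/(64d)$. Choose an integer $L=\mathrm{poly}(n)$ such that
$$L\ge\frac{1024\,d^2\ln 2W}{\alpha^2},\qquad (4k^2+1)\ln(m+1)\le\alpha^2m\quad\text{for all }m\ge L. \tag{6}$$
For a positive definite matrix $A$, write $\|w\|_A^2=w^{\mathsf T}Aw$. Also write $\langle p,b\rangle_*=p^{\mathsf T}A^{-1}b$, with associated norm $\|\cdot\|_*$.

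**The base learner.** It works for $L$ rounds of $m$ trials each. Its state is a pair $(A,v)$, initially the identity matrix and the zero vector. The state is fixed during a round, and the prediction on $x$ is $\mathrm{sign}\langle v,(x,1)\rangle_*$.

For each trial, let $b_t$ be $a_t$ multiplied by a power of two chosen so that $1/2<\|b_t\|_*\le1$. If $I$ is the set of mistakes in the round, the next state is
$$A'=A+\frac{2\gamma}m\sum_{t\in I}b_tb_t^{\mathsf T},\qquad v'=(1-4\gamma^2)v+\frac\gamma m\sum_{t\in I}b_t. \tag{7}$$
For the analysis, let $z_t=\langle w,b_t\rangle/\|w\|_A\in[-1,1]$, where $A$ is the matrix of the round containing $t$. Trial $t$ is noisy exactly when $z_t<0$.

**The correction rules.** Number the trials of a round $1,\dots,m$. There is one rule for each $J\subseteq[m]$ with $|J|\le4k^2$. It keeps a vector $p$, initially zero.

Once $y_t$ is known, the default decision is to *flag* trial $t$ if and only if $\langle p,b_t\rangle_*<-1/(2k)$. If $t\notin J$, the rule follows the default and leaves $p$ unchanged. If $t\in J$, it takes the opposite decision. It then subtracts $b_t/(2k)$ from $p$ if it has flagged the trial, and adds $b_t/(2k)$ to $p$ otherwise.

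> **Forecaster $\mathrm{XP}_j$**, for $L^j$ trials, $1\le j\le k$.
>
> - Run the base learner with rounds of length $m=L^{j-1}$.
> - **If** $j=1$, output its prediction.
> - **Otherwise**, in each round:
>   1. Start a fresh copy of $\mathrm{XP}_{j-1}$ for each correction rule. The copy receives the trials of the round, with the labels flagged by its rule reversed.
>   2. Average the base learner and all the copies as in Fact 2.2, with fresh weights and with losses measured against the labels $y_t$.
>   3. Output the average, rounded to a multiple of $\alpha$.

*Figure 2. The recursive forecaster for halfspaces.*

**Lemma 4.2.** The number $M$ of mistakes of the base learner satisfies
$$M\le32d\sum_tz_t^-+\alpha Lm .$$

*Proof.* We first show that $\|v\|_*\le1/2$ in every round. For $t\in I$ we have $\langle v,b_t\rangle_*\le0$. So, in the norm of the current round,
$$\|v'\|_*^2\le(1-4\gamma^2)/4+\gamma^2=1/4 .$$
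Replacing $A$ by $A'\succeq A$ can only decrease this norm.

Let $\Psi=\|w\|_A-\langle v,w\rangle$. Since $|\langle v,w\rangle|\le\|w\|_A/2$, we have $\|w\|_A\le2\Psi$. By (7),
$$\|w\|_{A'}\le\|w\|_A\Big(1+\frac\gamma m\sum_{t\in I}z_t^2\Big).$$
Using $z^2-z\le2z^-$ on $[-1,1]$, we obtain
$$\Psi'\le\Psi+\|w\|_A\Big(2\gamma^2+\frac\gamma m\sum_{t\in I}(z_t^2-z_t)\Big)\le\Psi\Big(1+4\gamma^2+\frac{4\gamma}m\sum_{t\in I}z_t^-\Big).$$
Initially $\Psi\le W$, so the final matrix satisfies
$$\ln\|w\|_A\le\ln2W+4\gamma^2L+\frac{4\gamma}m\sum_tz_t^-. \tag{8}$$

In each round, $\det A'/\det A\ge1+\frac{2\gamma}m\sum_{t\in I}\|b_t\|_*^2\ge1+\gamma|I|/(2m)$. Hence the final matrix has $\ln\det A\ge\gamma M/(4m)$.

This matrix is the identity plus $\sum_t\beta_ta_ta_t^{\mathsf T}$ for some $\beta_t\ge0$. Since $\|a_t\|^2\le d$, $\ \|w\|\ge1$ and $|\langle w,a_t\rangle|\ge1$,
$$(\det A)^{1/d}\le\frac{\mathrm{tr}\,A}d\le1+\sum_t\beta_t\le\|w\|_A^2 .$$
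Combining these bounds with (8) gives
$$M\le32d\sum_tz_t^-+\frac{8dm\ln2W}\gamma+32d\gamma Lm .$$
By (6) and the choice of $\gamma$, each of the last two terms is at most $\alpha Lm/2$. □

**Lemma 4.3.** In every round, some correction rule flags only noisy trials and flags every trial with $z_t\le-1/k$.

*Proof.* Let $\hat w=Aw/\|w\|_A$, so that $\|\hat w\|_*=1$ and $\langle\hat w,b_t\rangle_*=z_t$. Build $J$ trial by trial. Put $t$ in $J$ when the default would miss a trial with $z_t\le-1/k$, or would flag a trial with $z_t>0$.

In the first case $\langle p-\hat w,b_t\rangle_*\ge1/(2k)$, and the rule subtracts $b_t/(2k)$. In the second case $\langle p-\hat w,b_t\rangle_*\le-1/(2k)$, and the rule adds $b_t/(2k)$. Either way, $\|p-\hat w\|_*^2$ drops by at least $1/(4k^2)$. It starts at 1, so $|J|\le4k^2$. □

**Lemma 4.4.** Let $s_j=33d+32d(j-1)/k$. On $L^j$ trials of which $K$ are noisy, the loss of $\mathrm{XP}_j$ is at most $s_jK/j+3j\alpha L^j$.

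*Proof.* For $j=1$ this follows from Lemma 4.2, since $\sum_tz_t^-\le K$.

Let $j\ge2$ and $T=L^j$. In each round select the rule given by Lemma 4.3, and let $F\le K$ be the total number of trials flagged by the selected rules. Then $\sum_tz_t^-\le F+K/k$. By Lemma 4.2, the total loss $U_0$ of the base learner satisfies
$$U_0\le32d\,(F+K/k)+\alpha T .$$

The selected copies receive $K-F$ noisy labels in all. Measuring their losses against the original labels adds at most $F$. By induction, their total loss $U_1$ satisfies
$$U_1\le\frac{s_{j-1}}{j-1}(K-F)+F+3(j-1)\alpha T .$$

Each round averages at most $(m+1)^{4k^2+1}$ forecasters. By Fact 2.2 and (6), and allowing $\alpha$ per trial for rounding, the loss of $\mathrm{XP}_j$ is at most $\min(U_0,U_1)+3\alpha T$. Now
$$\min(U_0,U_1)\le\frac{U_0+(j-1)U_1}{j}\le\frac{(32d+j-1-s_{j-1})F+s_jK}{j}+3(j-1)\alpha T .$$
The coefficient of $F$ is not positive, because $j\le d$ and $s_{j-1}\ge33d$. □

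*Proof of Theorem 4.1.* Algorithm $A_k$ predicts the label that $\mathrm{XP}_k$ considers more likely, breaking ties toward $+1$. It updates $\mathrm{XP}_k$ only on mistakes, and restarts after $T=L^k$ of them.

Each mistake gives $\mathrm{XP}_k$ a loss of at least $1/2$. We have $s_k\le65d$ and $3k\alpha=1/4$. So by Lemma 4.4, a completed run with $K'$ noisy trials satisfies
$$\frac T2\le\frac{65d}kK'+\frac T4 .$$
Thus $K'\ge kT/(260d)$, and Fact 2.1 gives the mistake bound.

The recursion has depth $k$ and branching at most $(T+1)^{4k^2+1}$. Hence $n^{O(k^4)}$ copies are active at any time.

All arithmetic is rational. A base learner performs $L$ updates, and $A\preceq A'\preceq(1+2\gamma)A$ at each of them. So its scaling factors and its state have $\mathrm{poly}(n)$ bits. Because of the rounding, the averaging weights have $O(T\log 12k)$ bits. □

## 5. Applications

If every trial is a counterexample and at most a fraction $\nu<1/R$ of the trials is noisy, a bound $m_0+RK$ limits their number to $m_0/(1-\nu R)$. In this sense the learner *tolerates* every noise rate below $1/R$.

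**Corollary 5.1.** For every fixed $r$, nested differences of $r$ monomials are on-line learnable in polynomial time at noise rate $\tilde\Omega(n^{-1+(2/3)^r})$. For fixed $r$ and $k$, nested differences of $r$ formulas in $k$-CNF are learnable in polynomial time at rate $\tilde\Omega(n^{-k(1-(2/3)^r)})$.

*Proof.* Apply Theorem 3.1. For the second statement, take as features the $O(n^k)$ conjunctions of at most $k$ literals. The complement of a $k$-CNF formula is a disjunction of such features. □

**Corollary 5.2.** For every constant $C$, the class $\mathrm{HALFSPACES}_n$ is on-line learnable in polynomial time at noise rate $C/n$, for all sufficiently large $n$. With quasi-polynomial time and a quasi-polynomial number of counterexamples, the rate can be raised to $(\log n)^C/n$. The same holds for decision lists with any number of alternations.

*Proof.* Apply Theorem 4.1 with $k$ constant or polylogarithmic. Every decision list over literals is a halfspace. □

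These rates are out of reach for deterministic learners whose hypotheses are halfspaces, even when the targets have only two blocks. The following argument is that of [2, Corollary 5.9], with the observation that its targets can be chosen in $\mathrm{DL}_{n,2}$.

**Proposition 5.3.** For $n\ge2$, no deterministic learner with hypotheses in $\mathrm{HALFSPACES}_n$ tolerates noise rate $1/(n+2)$ on $\mathrm{DL}_{n,2}$.

*Proof.* Label the unit vectors $e_1,\dots,e_n$ positive, and label $\mathbf 0$ and $\mathbf 1$ negative. No halfspace agrees with all $n+2$ examples, so an adversary can always return one of them as a counterexample. At any time, some example accounts for at most a fraction $1/(n+2)$ of the trials. It remains to check that the other $n+1$ examples agree with a target.

- If $\mathbf 0$ is omitted, take $\bar x_1\vee\bar x_2$.
- If $\mathbf 1$ is omitted, take $x_1\vee\dots\vee x_n$.
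- If $e_i$ is omitted, take $\bar x_i\wedge(x_1\vee\dots\vee x_n)$.

Each of these has at most two blocks. □

## 6. From on-line to PAC learning

In the PAC model with malicious noise [11], an adversary replaces each example with a fixed probability, choosing both the instance and the label.

We use the following conversion [2, Theorem 6.2]. Suppose an efficient on-line algorithm has mistake bound $m_0+RK$ and uses hypotheses from a class of VC dimension $D$. Then for every $0<\beta\le\varepsilon/R$ there is a PAC learner with accuracy $\varepsilon$ and confidence parameter $\delta$ that tolerates malicious noise rate $\varepsilon/R-\beta$. Its sample size, and its number of calls to the on-line algorithm, are polynomial in $m_0$, $D$, $1/\beta$ and $\log(1/\delta)$.

**Theorem 6.1.** For every fixed $r$, the class $\mathrm{DL}_{n,r}$ is PAC learnable under every distribution, in time polynomial in $n$, $1/\varepsilon$ and $\log(1/\delta)$, at malicious noise rate
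$$\Omega\Big(\varepsilon\big/(n\log^6n)^{1-(2/3)^r}\Big).$$

*Proof.* A hypothesis of CCA is determined by a sequence of fewer than $T$ labeled examples. There are at most $2^{(n+2)T}$ such sequences, so $D\le(n+2)T$. Apply the conversion to Theorem 3.1 with $\beta=\varepsilon/(2R)$. □

For comparison, the general method of [11] tolerates rate $(\ln m)/m$, where $m$ is the noise-free sample size. For these classes $m=\Omega(n/\varepsilon)$, so Theorem 6.1 gains a polynomial factor in $n$ at every fixed depth.

## 7. Conclusions and open problems

For nested differences of any fixed depth, an efficient learner can pay polynomially less than the dimension for each noisy label. For arbitrary halfspaces it can pay any constant fraction of the dimension. We do not claim that either bound is optimal, and three questions remain.

First, the exponent $1-(2/3)^r$ tends to 1. We have not obtained cost $n^{1-\Omega(1)}$ for decision lists with an unbounded number of alternations.

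Second, for halfspaces in polynomial time we save only an arbitrarily large constant factor, whereas a factor $\log n$ can be saved in the PAC model [11]. Is cost $O(n/\log n)$ achievable on worst-case sequences?

Third, the additive terms $\tilde O(n^6)$ and $n^{O(k)}$ are much larger than the noise-free mistake bounds. We do not know whether a cost below the dimension forces an efficient learner to pay a larger additive term.
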